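# TWO DIMENSIONS ARE FREE: OPTIMAL ROUND–BANDWIDTH EXPONENTS FOR FEDERATED AGGREGATION OF LOW-DIMENSIONAL CONVEX CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Update-dependent aggregation replaces the server's average by a consensus under client-specific penalties. We determine how much such a rule can gain when every client holds a convex Lipschitz loss of a known $s$-dimensional linear image of the shared model. We assume that $s$ is fixed, that all clients participate and that computation is unrestricted. For $s\le2$, error $\varepsilon$ is attainable with $\mathrm{polylog}(1/\varepsilon)$ rounds and uploaded bits per client, whatever the number of clients, the model dimension or the conditioning. For $s\ge3$ this is impossible. With $T$ rounds and $B$ uploaded bits per client, $\log^{10}B\le T\le B$, the minimax error is
$$\tilde\Theta\Big(\big(T\,B^{2/(s-2)}\big)^{-(2+\nu)}\Big),$$
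where $\nu\in[0,1]$ is the Hölder exponent of the gradients and $\nu=0$ covers nonsmooth losses. A deterministic consensus with piecewise-linear client penalties attains this rate. The lower bound holds for all randomised protocols with an unlimited downlink, and is a worst case over the number of clients and the convex feasible set.

## 1 INTRODUCTION

A federated server can do more than average what it receives (McMahan et al., 2017). It can choose its step from the disagreement between clients (Jhunjhunwala et al., 2023), or weight each client differently in different directions. Fed3DLoRA (Anonymous, 2027) takes the second route: it represents each client by a lower-dimensional *core* and minimises a weighted sum of client-specific penalties on the cores. Its stationarity bound treats the departure from the mean as an error term, so it cannot show that this departure helps. The underlying question is how fast the best update-dependent rule can be, and how much the clients must upload to support it.

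Published guarantees for convex losses are of two kinds. Those that do not depend on the number $K$ of clients give error $T^{-1}$ for nonsmooth and $T^{-2}$ for smooth losses. For high-dimensional clients these rates are optimal under a span assumption (Arjevani & Shamir, 2015; Scaman et al., 2018). Those that exploit low-dimensional clients converge linearly, but their round counts grow polynomially with $K$ (Dong et al., 2022; Ghadiri et al., 2024). This leaves open whether linear or near-linear convergence is possible at a cost independent of $K$.

We show that the answer changes between two and three dimensions. The server can make up for a coarse description of a loss in two ways: it can shrink a core towards a known feasible point, and it can shrink a penalty towards a known lower bound. Each removes one dimension from what the client has to describe. Our contributions are the following.

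(1) We give a protocol, **anchored polyhedral consensus**, that reaches error $\varepsilon$ in $O(\log^6(1/\varepsilon))$ rounds when $s\le2$. Its cost is independent of $K$ and of the model dimension.

(2) For each fixed $s\ge3$, the same protocol trades rounds against bandwidth and attains error $\tilde O\big((TB^{2/(s-2)})^{-(2+\nu)}\big)$ for $\log^{10}B\le T\le B$.

(3) We prove a matching lower bound that places no structural assumption on the protocol.

These are results on communication for convex losses. Their constants grow exponentially in $s$, so they do not give a practical method for cores of the size used with language models.

## 2 FEDERATED SYSTEM

**Objective.** The shared model $x$ ranges over a compact convex set $\mathcal X\subset\mathbb R^d$. The loss of client $k$ depends on $x$ through its *core* $A_kx\in\mathbb R^s$, for example a few adapter coordinates or the coefficients of fixed low-rank directions. The goal is
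$$\min_{x\in\mathcal X}\ F(x)=\sum_{k=1}^K w_kf_k(A_kx),\qquad w_k>0,\quad\sum_kw_k=1. \tag{1}$$
The server knows $\mathcal X$, the weights and the linear maps $A_k$. Only client $k$ knows $f_k$. The maps may differ between clients, so the problem can have up to $Ks$ effective dimensions.

**Assumption 1.** $|A_kx|\le1$ on $\mathcal X$. Each $f_k:\mathbb R^s\to\mathbb R$ is convex and 1-Lipschitz, $f_k(0)=0$, and
$$f_k(u+h)+f_k(u-h)-2f_k(u)\le2|h|^{1+\nu}\qquad\text{for all }u,h. \tag{2}$$

For $\nu=0$, (2) follows from the Lipschitz bound. For $\nu=1$ it says that $f_k$ is 2-smooth.

**Rounds and bandwidth.** In each of $T$ rounds the server sends every client an arbitrary message and requests a stated number of bits. No client uploads more than $B$ bits in total. Clients keep state, and shared randomness is allowed. The server finally outputs $\hat x\in\mathcal X$. We write $\mathcal E_{s,\nu}(T,B)$ for the minimax value of $\mathbb E F(\hat x)-\min F$, in the worst case over $K$, $\mathcal X$, the weights and the maps.

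Constants depend only on $s$. We write $\mathbb B$ for the Euclidean unit ball and $\Omega=[-2,2]^s$.

## 3 ANCHORED POLYHEDRAL CONSENSUS

The protocol maintains a feasible point and a lower bound that certify each other (§3.1). Each client describes its loss coarsely relative to this pair (§3.2). A consensus iteration refines the descriptions where they prove wrong (§3.3), and a recentring step keeps the next descriptions short (§3.4). Fix $\varepsilon=2^{-L}$ with an integer $L\ge2$, an integer $\Lambda\ge8$, and $\zeta=\varepsilon/8$.

### 3.1 ANCHORS

A *certificate* for functions $(g_k)$ is a point $x\in\mathcal X$ together with affine functions $\ell_k\le g_k$ on $\Omega$. Its *gap* is
$$\sum_kw_kg_k(A_kx)-\mathrm{val}(\ell),\qquad \mathrm{val}(\ell)=\min_{x'\in\mathcal X}\sum_kw_k\ell_k(A_kx').$$
The gap bounds the suboptimality of $x$. Given a certificate for $(f_k)$, put $z_k=A_kx$, $D_k=f_k-\ell_k\ge0$ and
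$$Q_{k,E}=\{h:\ z_k+h\in\Omega,\ D_k(z_k+h)\le4E\}.$$
We call the certificate an *anchor of level* $\mu\in[\varepsilon,1]$ if each client knows a number $e_k\ge\max\{\mu,D_k(z_k)\}$ such that

- **(A1)** the gap plus $\sum_kw_ke_k$ is at most $C_0L^3\mu$;
- **(A2)** $-Q_{k,E}\subset\alpha Q_{k,E}$ for all $k$ and all $E\ge e_k$, where $\alpha=C_0L^2\varepsilon^{-1/(2+\nu)}$.

Here $C_0$ is a large constant. Condition (A2) keeps each core away from the boundary of its level sets. Any $x$, with $\ell_k\equiv-2\sqrt s$ and $e_k=4\sqrt s$, is an anchor of level 1.

### 3.2 COARSE CLIENT SKETCHES

Uploads come from two finite dictionaries. Let $g$ be convex, 1-Lipschitz and $O(1)$ on $\Omega$.

- Rounding its tangents down gives a set $\mathcal C(g)$ of *cuts*. These are affine minorants on $\Omega$ such that every tangent at a point of $\Omega$ is at most $c+\zeta$ on $\Omega$ for some $c\in\mathcal C(g)$.
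- Rounding its values up on a grid gives a set $\mathcal P(g)$ of *points* $(u,y)$ with $y\ge g(u)$. Every affine function below all these points is at most $g+\zeta$ on $\Omega$.

Each cut or point takes $O(L)$ bits. Given an anchor, client $k$ uploads cuts of $f_k$ that locate its level sets up to a dilation by $\Lambda$ about $z_k$. The maximum of these cuts and $\ell_k$, minus $\ell_k$, is its *sketch* $S_k$ (Proposition 1).

### 3.3 UPDATE-DEPENDENT CONSENSUS

This subroutine minimises $\sum_kw_kg_k(A_kx)$ for convex 1-Lipschitz functions with $f_k\le g_k\le f_k+\pi_k$ and $\pi_k=O(1)$. In round $t$, let $U_{k,t}$ be the largest convex function on $\Omega$ that lies below $\ell_k+3\Lambda S_k$ and below the points of $\mathcal P(g_k)$ uploaded so far. Let $m_{k,t}$ be the maximum of $U_{k,t}$ and the cuts of $\mathcal C(g_k)$ uploaded so far. The server computes
$$x^t\in\arg\min_{x\in\mathcal X}\sum_kw_km_{k,t}(A_kx). \tag{3}$$
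The optimality conditions give tangents $a_{k,t}$ of $m_{k,t}$ at $z_k^t=A_kx^t$ whose value $\mathrm{val}(a_t)$ equals the minimum in (3).

Client $k$ receives $z_k^t$ and $a_{k,t}$. We say that a cut $c$ is *contradicted* if $c(z_k^t)>a_{k,t}(z_k^t)$, and that a point $(u,y)$ is contradicted if $y<a_{k,t}(u)$. The client uploads $O(L)$ further cuts and points, chosen by Lemma 2. This ensures that no dictionary element is contradicted more than $H=O(L)$ times.

After $n$ rounds the server mixes the iterates with the anchor. With $n'=(\Lambda-1)H$ and $n''=3\Lambda H$, it returns
$$\hat x=\frac{\sum_tx^t+n'x}{n+n'},\qquad \hat\ell_k=\frac{\sum_ta_{k,t}+n''\ell_k}{n+n''}-\zeta. \tag{4}$$

### 3.4 RECENTRING

A small gap does not imply (A2), so we reward cores that have room around them. For $\tau\in(0,1]$ define
$$f^\tau(z)=\min_{0\prec V\preceq I}\Big\{\max_{\xi\in\mathbb B}\tfrac12\big[f(z+V\xi)+f(z-V\xi)\big]-\tau\ln\det V\Big\}, \tag{5}$$
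and let $f^0=f$. The expression in braces is jointly convex in $(z,V)$ and 1-Lipschitz in $z$, so $f^\tau$ is convex and 1-Lipschitz. Convexity of $f$ and the choice $V=\tau I$ give
$$f\le f^\tau\le f+\pi(\tau),\qquad \pi(\tau)=\tau\big(1+s\ln(1/\tau)\big),\quad\pi(0)=0.$$

A *phase* starts from an anchor of level $2\mu$ and has three steps.

1. The clients upload their sketches. Let $\mathcal U$ be the set of all clients.
2. While $w(\mathcal U)=\sum_{k\in\mathcal U}w_k>\mu$, set $\tau_k=\mu/w(\mathcal U)$ on $\mathcal U$ and $\tau_k=0$ elsewhere. Run §3.3 on $g_k=f_k^{\tau_k}$ for enough rounds to guarantee gap $\mu/2$. Each client in $\mathcal U$ with $(g_k-\hat\ell_k)(A_k\hat x)\le\tau_k$ reports this and leaves $\mathcal U$.
3. Lower each returned $\hat\ell_k$ by its $\pi(\tau_k)$, and average the certificates from step 2.

The protocol runs the phases $\mu=\frac12,\frac14,\dots,\varepsilon$ and outputs the last anchor point.

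### 3.5 THEORETICAL PROPERTIES AND COMPLEXITY

Proposition 1 bounds the cost of a sketch and Proposition 2 the number of consensus rounds. Propositions 3 and 4 show that the anchor can be renewed. Proofs are in Appendix A.

**Proposition 1 (Short sketches).** *Given an anchor, $O\big(L^3(1+\alpha/\Lambda)^{(s-2)_+/2}\big)$ bits suffice for a sketch with $0\le S_k\le D_k$ and*
$$D_k\big(z_k+(u-z_k)/\Lambda\big)\le3S_k(u)+7e_k\qquad\text{for all }u\in\Omega. \tag{6}$$

**Proposition 2 (Consensus).** *Let $\Delta$ be the gap of the anchor and $\bar b=\sum_kw_k(7e_k+\pi_k)$. For $n\ge n''$, (4) is a certificate for $(g_k)$ with gap at most $7\Lambda H(\Delta+\bar b)/n+2\zeta$. Each round costs $O(L^2)$ bits per client.*

**Proposition 3 (Centring).** *There is $c_0=c_0(s)\in(0,1]$ with the following property. Let $|z|\le1$ and $\tau\in(0,1]$, and let $\ell\le f^\tau$ on $\Omega$ be affine with $(f^\tau-\ell)(z)\le\tau$. Put $\phi(h)=(f-\ell)(z+h)-(f-\ell)(z)$. If $h\in\mathbb B$ and $\phi(h)\le\tau$, then $\phi(-c_0h)\le\tau$.*

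**Proposition 4 (Renewal).** *A phase produces an anchor of level $\mu$ in $O(\Lambda L^5)$ rounds.*

**Theorem 1 (Upper bound).** *Fix $s$ and let Assumption 1 hold. The protocol is deterministic and attains error $O(L^3\varepsilon)$ in $O(\Lambda L^6)$ rounds, with*
$$O\big(\Lambda L^8+L^4(1+\alpha/\Lambda)^{(s-2)_+/2}\big)$$
*bits per client. In particular:*

*(a) For $s\le2$, any error $\epsilon\le1/2$ is attained with $O(\log^6(1/\epsilon))$ rounds and $O(\log^8(1/\epsilon))$ bits per client.*

*(b) For $s\ge3$ there are $B_0$ and $C$ such that, whenever $B\ge B_0$ and $\log^{10}B\le T\le B$,*
$$\mathcal E_{s,\nu}(T,B)\le(\log B)^C\big(TB^{2/(s-2)}\big)^{-(2+\nu)}.$$

**Complexity.** In each consensus round the server minimises one convex piecewise-linear function over $\mathcal X$ and sends $O(s)$ numbers to each client. For fixed $s$, the dictionaries have size polynomial in $1/\varepsilon$. No bound involves $K$, $d$ or a condition number.

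## 4 OPTIMALITY

### 4.1 A MATCHING LOWER BOUND

**Theorem 2 (Lower bound).** *For each $s\ge3$ there is $c>0$ such that, for all $\nu\in[0,1]$ and all integers $T,B\ge1$,*
$$\mathcal E_{s,\nu}(T,B)\ge c\,\big(T\log(T+1)\,B^{2/(s-2)}\big)^{-(2+\nu)}.$$
*The instances have equal weights and $\mathrm{poly}(T,B)$ clients, and $\mathcal X$ is a simplex with exponentially many vertices.*

A cone in $\mathbb R^s$ can hide $\delta^{-(s-2)/2}$ bits in dents of depth $\delta$. We store a chain of $T+1$ pointers in such dents and spread each pointer over many clients. Convexity would normally let a mixture of wrong paths cancel the penalty for leaving the true one. We prevent this by making different paths share very few clients. The proof is in Appendix B.

### 4.2 COMPARISON WITH EARLIER RATES

Table 1 lists errors when a client uploads $\tilde O(T)$ bits in total, about the cost of one core per round. The baselines are acceleration in the fixed metric $\sum_kw_kA_k^\top A_k$, with smoothing when $\nu=0$ (Nesterov, 2005), and a single upload of a compressed loss (Bronshtein, 1976).

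**Table 1:** Errors independent of $K$, up to logarithmic factors. The entries of this paper are optimal for $s\ge3$.

| Method | $s\le2$ | $s=3$ | $s=4$ | $s\ge3$ |
|---|---|---|---|---|
| Compressed loss | $T^{-2/s}$ | $T^{-2/3}$ | $T^{-1/2}$ | $T^{-2/s}$ |
| Fixed metric, $\nu=0$ | $T^{-1}$ | $T^{-1}$ | $T^{-1}$ | $T^{-1}$ |
| **This paper, $\nu=0$** | $e^{-T^{\Omega(1)}}$ | $T^{-6}$ | $T^{-4}$ | $T^{-2s/(s-2)}$ |
| Fixed metric, $\nu=1$ | $T^{-2}$ | $T^{-2}$ | $T^{-2}$ | $T^{-2}$ |
| **This paper, $\nu=1$** | $e^{-T^{\Omega(1)}}$ | $T^{-9}$ | $T^{-6}$ | $T^{-3s/(s-2)}$ |

The standard chain example shows that coordinate-wise aggregation cannot obtain these gains, even for $s=1$. Take $\mathcal X=\{x\in[0,1]^{T+2}:x_0=1\}$ and equally weighted losses $|x_k-x_{k-1}|$ for $1\le k\le T+1$, starting from $(1,0,\dots,0)$. Suppose that a client which has only seen its own minimiser returns zero, and that the server moves only coordinates on which some update has been nonzero. Then $x_{T+1}=0$ after $T$ rounds. The error is at least $1/(T+1)$, whatever weights, steps or momentum are used.

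## 5 RELATED WORK

Arjevani & Shamir (2015) prove multi-round lower bounds under a span assumption and ask for bounds without it. Theorem 2 gives one for constrained problems with low-dimensional clients. Dong et al. (2022) and Ghadiri et al. (2024) bound the total number of queries and bits for decomposable objectives. Dong et al. also use inner and outer approximations, and note that interior-point methods take $\tilde O(\sqrt{Ks})$ iterations. Proximity scaling handles separable objectives at a cost depending on the constraint matrix (Hochbaum & Shanthikumar, 1990). The closest precedent for our phases is the reduction of decomposable submodular minimisation to maximum flow by Axiotis et al. (2021), which repeatedly replaces each summand by a coarse local model. We know of no earlier result that locates the threshold at two dimensions or determines the exponents above it.

The step (3) descends from cutting-plane and multicut methods (Kelley, 1960; Birge & Louveaux, 1988) and from their combination with inner linearisation (Bertsekas & Yu, 2011). Lemma 2 is the online set-cover argument of Alon et al. (2009), used in the spirit of Clarkson (1995), and step 2 of a phase is a form of boosting. The lower bound adapts pointer chasing (Nisan & Wigderson, 1993), sample-then-extract (Nisan & Zuckerman, 1996; Vadhan, 2004) and alternating extraction (Dziembowski & Pietrzak, 2007).

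## 6 CONCLUSION

For convex clients with known cores of fixed dimension, update-dependent aggregation converges almost linearly, independently of the population size, exactly when that dimension is at most two. Above two, Theorems 1 and 2 determine the exponents of the trade-off between rounds and bandwidth. We have not determined the optimal logarithmic factors or the dependence on a growing $s$, and we have not treated sampled cohorts or nonconvex losses.

## A PROOFS OF THE UPPER BOUND

### A.1 TWO LEMMAS

We use two classical facts.

- **John (1948).** A convex body in $\mathbb R^s$ contains an ellipsoid whose dilation by $s$ about its centre contains the body. For a symmetric body, a concentric ellipsoid and the factor $\sqrt s$ suffice.
- **Dudley (1974).** A convex body of diameter at most $R$ in $\mathbb R^p$ lies in a polytope that is within distance $\rho$ of it and has at most $C_p(1+R/\rho)^{(p-1)/2}$ facets.

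We omit the client index where possible.

**Lemma 1 (Slicing).** *Let $Q\subset\mathbb R^s$ be a convex body with $0$ in its interior and $-Q\subset\alpha Q$, and let $\lambda\ge4$. There is a polytope $P$ with $Q\subset P\subset\lambda Q$, defined by $O\big(\log(2\alpha)(1+\alpha/\lambda)^{(s-2)_+/2}\big)$ inequalities of the form $\langle a,h\rangle\le1$.*

*Proof.* For $s=1$ take $P=Q$. Otherwise apply John's theorem to $Q\cap(-Q)$. After a linear map, $\mathbb B\subset Q\subset R\mathbb B$ with $R=\alpha\sqrt s$. Put $\rho=\lambda/4$ and $Q'=Q+\frac\rho2\mathbb B$.

Consider the $O(\log 2\alpha)$ hyperplanes $\Pi=\{h_i=\pm2^j\}$ with $\frac12s^{-1/2}\le2^j\le R$. If $\Pi$ misses $Q$, take one halfspace that contains $Q$ and misses $\Pi$. Otherwise $\Pi$ meets the interior of $Q'$. Apply Dudley's theorem to $Q'\cap\Pi$ inside $\Pi$, with accuracy $\rho/2$. This gives $O((1+\alpha/\lambda)^{(s-2)/2})$ halfspaces of $\Pi$. By the Hahn–Banach theorem, each is the trace of a halfspace of $\mathbb R^s$ containing $Q'$.

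Let $P$ be the intersection of all these halfspaces with $[-R,R]^s$. Then $Q\subset P$, and $P\cap\Pi\subset Q+\rho\mathbb B\subset(1+\rho)Q$ for each $\Pi$. Let $h\in P$. If $\|h\|_\infty\le s^{-1/2}$, then $h\in Q$. Otherwise $\theta h\in P\cap\Pi$ for some $\Pi$ and some $\theta\in(\frac12,1]$, so $h\in2(1+\rho)Q\subset\lambda Q$. ∎

**Lemma 2 (Few contradictions).** *Let $\mathcal R$ be a family of subsets of an $N$-element set, and let $q>2\ln|\mathcal R|$ be an integer. In each round an adversary names a set in $\mathcal R$ that contains no previously uploaded element, and the client then uploads at most $q$ elements. The client has a deterministic strategy under which each element belongs to the named set in at most $\log_2N+2$ rounds.*

*Proof.* Give each element weight $1/(2N)$, and let $\omega(R)$ be the weight of $R$. Define $\Phi=\sum_Re^{q\omega(R)}$, summed over the sets in $\mathcal R$ that contain no uploaded element. Initially $\Phi<e^q$. While this holds, the named set has weight below 1.

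The client doubles the weights in the named set, so the increments $\delta_i$ sum to less than 1. Make $q$ independent draws, each giving element $i$ with probability $\delta_i$ and nothing otherwise. A set $R$ is missed with probability at most $e^{-q\delta(R)}$, which cancels the growth of its term in $\Phi$. Hence some outcome does not increase $\Phi$, and the client uploads it. An element is doubled only while its weight is below 1, which gives the bound. ∎

### A.2 PROOFS OF PROPOSITIONS 1–4

*Proof of Proposition 1.* Since $D\ge0$ on $z+\mathbb B$ and $D(z)\le e$, the slope of $\ell$ has norm at most $1+e$. Hence $D=O(1+e)$ on $\Omega$. Consider the levels $E=e,2e,4e,\dots$ up to the first that exceeds $\max_\Omega D$. There are $O(L)$ of them. Apply Lemma 1 to each $Q_E$ with $\lambda=\Lambda/2$.

For each resulting inequality $\langle a,h\rangle\le1$ we claim that
$$3E\big(\langle a,u-z\rangle-1\big)\le D(u)\qquad(u\in\Omega). \tag{7}$$
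This is clear if $\theta=\langle a,u-z\rangle\le1$. If $\theta>1$, the segment from $z$ to $u$ lies outside $z+Q_E$ beyond the point $z+(u-z)/\theta$. So $D\ge4E$ at that point. Convexity and $D(z)\le E$ then give $D(u)\ge3E\theta$.

Let $S_0$ be the maximum of $0$ and all left-hand sides of (7). Given $u$, choose the least level with $3E\ge S_0(u)$. Then $(u-z)/2$ lies in the polytope of that level, so $(u-z)/\Lambda\in Q_E$. Therefore
$$D\big(z+(u-z)/\Lambda\big)\le4E\le4e+3S_0(u).$$

It remains to quantise. Adding $\ell$ to a left-hand side of (7) gives an affine minorant of $f$ on $\Omega$. Any such minorant is dominated on $\Omega$ by a tangent of $f$, by the optimality condition at a point where their difference is least. It is thus dominated up to $\zeta$ by a cut in $\mathcal C(f)$. Uploading these cuts gives $S\ge S_0-\zeta$, and (6) follows from $\zeta\le e$. The bit count is the product of $O(L)$ levels, the bound of Lemma 1 and $O(L)$ bits per cut. ∎

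*Proof of Proposition 2.* Uploaded cuts are never contradicted, because $m_t$ dominates them. Uploaded points are never contradicted, because $a_t\le m_t$ and $m_t$ lies below them. The contradicted sets are traces of halfspaces in $\mathbb R^{s+1}$, so a dictionary of size $N=2^{O(L)}$ has $N^{O(s)}$ such sets. Lemma 2, applied to each dictionary, gives $H=O(L)$ and $O(L^2)$ bits per round.

We next bound the size of a contradiction. Since $0\le S\le g-\ell$,
$$\ell\le m_t\le\ell+3\Lambda(g-\ell). \tag{8}$$
Put $b=7e+\pi$. For a cut $c$, write $\tilde c=c-\ell$ and $\beta_c=\Lambda b-(\Lambda-1)\tilde c(z)$. We have $\beta_c\ge0$, because $\tilde c(z)\le e+\pi$. By (6),
$$\tilde c(u)+(\Lambda-1)\tilde c(z)=\Lambda\,\tilde c\big(z+(u-z)/\Lambda\big)\le3\Lambda S(u)+\Lambda b.$$
Thus $c-\beta_c$ lies below $\ell+3\Lambda S$ and below every uploaded point. Consequently
$$c-\beta_c\le U_t\le m_t. \tag{9}$$

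Subtract a common constant from all functions so that $\mathrm{val}(\ell)=0$ and $F(x)=\Delta$. Let $\bar v$ be the average of the minima in (3). By (8), $\bar v\ge0$.

*Upper value.* By (9) and the bound on contradictions, every cut satisfies $\sum_tc(z^t)\le\sum_tm_t(z^t)+H\beta_c$. Equivalently,
$$(n+n')\,c(A\hat x)\le\sum_tm_t(z^t)+n'\ell(z)+H\Lambda b.$$
Choose a cut within $\zeta$ of $g$ at $A\hat x$, use $\ell(z)\le f(z)$, and sum over clients. This gives
$$\sum_kw_kg_k(A_k\hat x)\le\bar v+\frac{H\Lambda}{n}(\Delta+\bar b)+\zeta. \tag{10}$$

*Lower value.* By (8) and the bound on contradictions, every point $(u,y)$ satisfies $\sum_ta_t(u)\le ny+n''(y-\ell(u))$. Hence $\hat\ell+\zeta$ lies below all points, and $\hat\ell\le g$ on $\Omega$. Since $\mathrm{val}$ is concave,
$$\mathrm{val}(\hat\ell)\ge\frac{n\bar v}{n+n''}-\zeta. \tag{11}$$
Evaluating at $x$ gives $\mathrm{val}(\hat\ell)\le\Delta+\sum_kw_k\pi_k$. With $n\ge n''$ and $\zeta\le e_k$, (11) yields $\bar v\le2(\Delta+\bar b)$. So the right-hand side of (11) is at least $\bar v-6\Lambda H(\Delta+\bar b)/n-\zeta$. Subtracting this from (10) proves the claim. ∎

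*Proof of Proposition 3.* On $\mathbb B$ put $\psi=(\phi-\min_{\mathbb B}\phi)/\tau\ge0$, and let $v(t)$ be the volume of $\{h\in\mathbb B:\psi(h)\le t\}$. Convexity gives $v(t)\le t^sv(1)$ for $t\ge1$.

Let $V$ attain (5) at $z$. Put $\mathcal O=V\mathbb B$ and $p=\max_{h\in\mathcal O}\frac12(\psi(h)+\psi(-h))$. Then $\psi(0)\le p$, and $\psi\le2p$ on $\mathcal O$.

By John's theorem, $\{\psi\le1\}$ contains an ellipsoid $h'+V'\mathbb B$ of volume at least $s^{-s}v(1)$. It lies in $\mathbb B$, so $V'\preceq I$. By hypothesis, $(f^\tau-\ell)(z)\le\tau+(f^\tau-\ell)(z+h')$. Using $V'$ in (5) at $z+h'$ gives
$$p-\ln\det V\le2-\ln\det V'.$$
Therefore
$$e^{p-2}s^{-s}v(1)\le\mathrm{vol}\,\mathcal O\le v(2p+1)\le(2p+1)^sv(1).$$
It follows that $p=O(1)$ and $v(2p+1)=O(\mathrm{vol}\,\mathcal O)$.

Let $h\in\mathbb B$ with $\phi(h)\le\tau$. Then $\psi(h)\le p+1$, so the convex hull of $\mathcal O$ and $h$ lies in $\{\psi\le2p+1\}$. This hull contains a cone whose volume is a constant times $|V^{-1}h|\,\mathrm{vol}\,\mathcal O$. Hence $|V^{-1}h|\le C$ for a constant $C\ge1$, and $\phi(-h/C)\le\tau\psi(-h/C)\le2p\tau$. Since $\phi$ is convex and $\phi(0)=0$, shrinking by a further constant factor gives the claim. ∎

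*Proof of Proposition 4.* In each call of §3.3, $\sum_kw_k\tau_k=\mu$ and $\sum_kw_k\pi(\tau_k)=O(L\mu)$. By (A1) and Proposition 2, $O(\Lambda L^4)$ rounds give gap $\mu/2$. By Markov's inequality each call at least halves $w(\mathcal U)$. Hence there are $J\le L$ calls.

*Condition (A1).* Let $(x^j,\ell^j)$ be the lowered certificates. They are certificates for $(f_k)$ with gaps $O(L\mu)$, and so is their average $(x,\ell)$. Put $z_k^j=A_kx^j$ and $D_k^j=f_k-\ell_k^j\ge0$, so that $D_k=\frac1J\sum_jD_k^j$. With $\mathcal U$ the final set, define
$$e_k=\mu+\sum_j\tau_k^j+\sum_{i,j}D_k^i(z_k^j)+\mathbf 1[k\in\mathcal U].$$
Then $D_k(z_k^j)\le e_k$ for all $j$, and so $D_k(z_k)\le e_k$. Moreover
$$\sum_kw_kD_k^i(z_k^j)\le F(x^j)-\mathrm{val}(\ell^i)=O(L\mu).$$
Together with $w(\mathcal U)\le\mu$, this proves (A1), with a constant that does not depend on $C_0$.

*Condition (A2) at high levels.* Fix a client and $E\ge e$. For $|h|\le\min\{1,E^{1/(1+\nu)}\}$, (2) gives
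$$D(z+h)\le D(z+h)+D(z-h)\le2E+2|h|^{1+\nu}\le4E.$$
So $Q_E$ contains a ball of that radius, and it lies in $3\sqrt s\,\mathbb B$. This proves (A2) when $E\ge\mu^{(1+\nu)/(2+\nu)}$, which covers every client in $\mathcal U$.

*Condition (A2) at low levels.* Otherwise the client left $\mathcal U$ in some call $j$, with $\mu\le\tau=\tau^j\le E$. Let $h\in Q_E$, $u=z+h$ and $p=z^j$. Then $D^j(u)\le4JE$.

Put $\theta_0=\tau/(4\sqrt s\,JE)$. The vector $\theta_0(u-p)$ lies in $\mathbb B$, and by convexity adding it to $p$ raises $D^j$ by at most $\tau$. Let $\theta=c_0\theta_0$ and $u'=p-\theta(u-p)\in\Omega$. Proposition 3 gives $D^j(u')\le D^j(p)+\tau$.

The function $G=D-D^j$ is affine, with $G(p)\le E$ and $G(u)\ge-4JE$. Hence $G(u')\le G(p)+5\theta JE\le G(p)+2\tau$. Adding the two bounds gives
$$D(u')\le D(p)+3\tau\le4E.$$

Finally, let $\alpha'=J(1+1/\theta)$. Then
$$z-\frac h{\alpha'}=\Big(1+\frac1{\alpha'}\Big)z-\frac1J\,p+\frac1{\alpha'\theta}\,u'.$$
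Since $z=\frac1J\sum_iz^i$, this is a convex combination of the $z^i$ and $u'$, all of which lie in $z+Q_E$. Thus $-Q_E\subset\alpha'Q_E$, where
$$\alpha'=O(J^2E/\mu)=O\big(L^2\mu^{-1/(2+\nu)}\big).$$
This is at most $\alpha$ when $C_0$ is large. ∎

### A.3 PROOF OF THEOREM 1

There are $L$ phases, and the last anchor has gap $O(L^3\varepsilon)$. Propositions 1, 2 and 4 give the stated numbers of rounds and bits.

For (a), take $\Lambda=8$ and $L=O(\log(1/\epsilon))$ large enough.

For (b), put $\Lambda=\lfloor T/\log^9B\rfloor$ and $R=(B/\log^5B)^{2/(s-2)}$. Take the largest $L$ for which $\alpha\le\Lambda R$. Then $L=O(\log B)$. For large $B$ we have $\Lambda\ge8$ and $L\ge2$, and the protocol uses at most $T$ rounds and $B$ bits. Maximality of $L$ gives $\varepsilon=O\big((L^2/(\Lambda R))^{2+\nu}\big)$, which proves the bound. ∎

## B PROOF OF THEOREM 2

### B.1 PARAMETERS

Let $n=T+1$, $\eta=1/(16n)$ and $r=\lceil\log_2(1/\eta)\rceil$. Let $N_2$ be the least power of two that is at least $C_1B$, where $C_1\ge128$ is a large constant.

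For $\delta=c_sN_2^{-2/(s-2)}$ with $c_s$ small, the unit sphere of $\mathbb R^{s-1}$ contains $N_2$ points at mutual distance at least $3\sqrt{2\delta}$. Give each a partner on the sphere at distance $\sqrt{2\delta}$. We obtain unit vectors $v_{j,0},v_{j,1}$ with $\langle v_{j,0},v_{j,1}\rangle=1-\delta$, such that any two distinct ones have inner product at most $1-\delta$.

Let $N_1$ be the least power of two that is at least $16nr/\delta$. Put $N=N_1N_2$, $m=N-1$ and $\kappa=N/8$. For large $C_1$ the following two objects exist.

- **A code** $\{0,1\}^\kappa\to\{0,1\}^m$ with minimum distance at least $m/4$, by the Gilbert–Varshamov bound. We index its positions by $\gamma\in\mathbb F_N\setminus\{0\}$.
- **A strong extractor** $\mathrm{Ext}:\{0,1\}^{r\kappa}\times\{0,1\}^{d_0}\to\{0,1\}^\lambda$ with $d_0=O(\log N)$ and $\lambda=r\log_2N+d_0$. This means that for every $Y$ of min-entropy at least $\kappa/3$, the total variation distance of $\mathrm{Ext}(Y,\xi)$ from uniform is at most $\eta$ on average over $\xi$.

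Strong extractors exist with seed length $O(\log(r\kappa/\eta))$ and any output length up to $\kappa/3-2\log_2(1/\eta)-O(1)$ (Vadhan, 2012, Chapter 6). This suffices, because $\lambda=O(\log^2N)$.

### B.2 A CHAIN THAT CANNOT BE FOLLOWED

Stage $t\le n$ has an independent uniform input $X^t$. It consists of $r$ tables, each with $N$ entries in $\{0,1\}^\kappa$ indexed by $\mathbb F_N$. A *pointer* $\sigma=(a^1,\dots,a^r,\xi)\in\{0,1\}^\lambda$ selects one entry from each table. If $Y$ lists the selected entries of $X$, define $\mathrm{Next}(X,\sigma)=\mathrm{Ext}(Y,\xi)$.

**Lemma 3.** *Let $X$ be uniform on a set of density at least $2^{-rN\kappa/8}$. On average over uniform $\sigma$, the law of $\mathrm{Next}(X,\sigma)$ is within $3\eta$ of uniform.*

*Proof.* Order the $rN$ entries. Call an entry of an outcome *predictable* if its value has conditional probability above $2^{-\kappa/2}$ given the earlier entries. A predictable entry has fewer than $2^{\kappa/2}$ possible values. So at most $2^{rN}2^{3rN\kappa/4}$ outcomes have half or more of their entries predictable. These outcomes have total probability at most $2^{-rN(\kappa/8-1)}\le\eta$.

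For any other outcome, the AM–GM inequality shows that all $r$ selected entries are predictable with probability at most $2^{-r}\le\eta$.

For fixed indices and any value $y$, the probability that $Y=y$ and some selected entry is unpredictable is at most $r2^{-\kappa/2}\le2^{-\kappa/3}$. Hence, on average over the indices, $Y$ is within $2\eta$ of a source of min-entropy $\kappa/3$. The extractor adds $\eta$. ∎

By Lemma 3, we can fix a public $\sigma_1$ for which $\mathrm{Next}(X^1,\sigma_1)$ is within $3\eta$ of uniform. Define $\sigma_{t+1}=\mathrm{Next}(X^t,\sigma_t)$.

**Lemma 4.** *Consider a deterministic $T$-round protocol in which each client knows only data from one stage, and the clients of each stage together upload at most $rN\kappa/16$ bits. Given all uploads, the expected distance of $\sigma_{n+1}$ from uniform is at most $1/4$.*

*Proof.* Let $Z_t$ consist of the uploads of the first $t$ rounds and $\sigma_1,\dots,\sigma_{t+1}$. Let $\epsilon_t$ be the expected distance of $\sigma_{t+2}$ from uniform given $Z_t$. Then $\epsilon_0\le3\eta$.

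Condition on $Z_{t-1}$ and on the round-$t$ uploads of stage $t+1$. Each conditioned value constrains the input of a single stage, given the earlier values. So the inputs remain independent, and each is uniform on some set.

The pointers $\sigma_1,\dots,\sigma_t$ do not involve $X^{t+1}$. With the other inputs fixed, the conditioned data therefore take at most $2^{rN\kappa/16}$ values as $X^{t+1}$ varies. Hence the set for $X^{t+1}$ has density at least $2^{-rN\kappa/8}$, except with probability $2^{-rN\kappa/16}\le\eta$.

Under this conditioning, $\sigma_{t+1}$ is a function of $X^t$. It is independent of $X^{t+1}$, and its expected distance from uniform is still $\epsilon_{t-1}$. Revealing it and the remaining round-$t$ uploads does not change the law of $X^{t+1}$. Lemma 3 now gives $\epsilon_t\le\epsilon_{t-1}+4\eta$, and so $\epsilon_T\le4\eta n=1/4$. Forgetting the revealed pointers cannot increase this distance. ∎

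### B.3 THE CONVEX INSTANCE

**Feasible set.** A *path* $\omega=(Y_1,\dots,Y_n)$ states the $r$ entries read at each stage, whether truthfully or not. Starting from $\sigma_1$, it determines its own pointers through $\mathrm{Ext}$. Let $\mathcal X$ be the simplex of probability vectors on paths, and let $\omega^*$ be the truthful path.

**Clients.** Identify $\mathbb F_N$ additively with $\mathbb F_2^{\log_2N_1}\times\mathbb F_2^{\log_2N_2}$, and write its elements as pairs $(q,j)$. There is one client for each tuple $(t,i,\gamma,q)$, where $t$ is a stage and $i$ a table. Thus $K=nrmN_1=\mathrm{poly}(T,B)$.

For each $j$, this client holds one bit $b_j$: symbol $\gamma$ of the encoding of entry $a$ in table $i$ of $X^t$, where $\gamma a=(q,j)$. The clients of one stage upload at most $rmN_1B\le rN\kappa/16$ bits, so Lemma 4 applies.

**Cores.** Suppose that $\omega$ selects index $a$ in table $i$ at stage $t$, and that the entry it states there has symbol $b$ at position $\gamma$. Write $\gamma a=(q,j)$. The core of $\omega$ is $\frac12(1,v_{j,b})\in\mathbb R^s$ at client $(t,i,\gamma,q)$, and $0$ at clients $(t,i,\gamma,q')$ with $q'\ne q$. Extend these maps linearly to $\mathcal X$. They are public, and all cores have norm at most 1.

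**Losses.** Put $\rho=\delta/(128nr)$. Each client forms the vectors $y_j=\frac12(\delta-1,\,v_{j,1-b_j})\in\mathbb B$ and uses the loss
$$f(u)=\rho^\nu\max_{y\in\mathrm{conv}\{0,y_1,\dots,y_{N_2}\}}\Big[\langle y,u\rangle-\frac\rho2|y|^2\Big].$$
This function is convex and nonnegative, with $f(0)=0$. It is $\rho^\nu$-Lipschitz and $\rho^{\nu-1}$-smooth. Its second differences are therefore at most $\min\{2\rho^\nu|h|,\rho^{\nu-1}|h|^2\}\le2|h|^{1+\nu}$, and Assumption 1 holds.

By the choice of the vectors $v_{j,b}$,
$$\Big\langle y_j,\tfrac12(1,v_{j',b})\Big\rangle\ \begin{cases}=0,&j'=j,\ b=b_j,\\ =\delta/4,&j'=j,\ b\ne b_j,\\ \in[-\frac12,0],&j'\ne j.\end{cases} \tag{12}$$
Hence $F(\omega^*)=0=\min F$.

### B.4 THE ERROR

Call a client *active* if $\omega^*$ has a nonzero core there. There are $nrm$ active clients. For each of them let $y^k$ be its vector $y_j$, with $j$ the value used by $\omega^*$. Define the linear function
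$$\Gamma(x)=\sum_{k\text{ active}}\langle y^k,A_kx\rangle.$$
By (12), $\Gamma(\omega^*)=0$. For $\omega\ne\omega^*$, consider the contribution of one stage and one table.

- If the two paths select the same index, the contribution is $\delta/4$ times the Hamming distance between their codewords. It is nonnegative.
- If they select indices $a\ne a'$, they share a client only when $\gamma(a-a')$ has first component zero. This happens for $N_2-1\le m/N_1$ values of $\gamma$. So the contribution is at least $-m/(2N_1)$.

At the first stage where the paths differ, they have the same pointer. Some table therefore contributes at least $\delta m/16$. Summing over stages and tables,
$$\Gamma(\omega)\ge\frac{\delta m}{16}-\frac{nrm}{2N_1}\ge\frac{\delta m}{32}=4\rho\,nrm.$$
An active client has $f(u)\ge\rho^\nu(\langle y^k,u\rangle-\rho/2)$, and all other losses are nonnegative. Thus, for every $x\in\mathcal X$,
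$$F(x)\ge\frac{\rho^{1+\nu}}{N_1}\Big(4\big(1-x(\omega^*)\big)-\frac12\Big). \tag{13}$$

Fix the randomness of the protocol. The weight $\hat x(\omega^*)$ is at most the total weight of the paths whose last pointer is the true $\sigma_{n+1}$. By Lemma 4, its expectation is at most $2^{-\lambda}+\frac14\le\frac12$. Since $N_1\le32nr/\delta=1/(4\rho)$, (13) gives $\mathbb EF(\hat x)\ge\rho^{2+\nu}$.

This bound survives averaging over the protocol's randomness, so it holds for some fixed instance. Finally,
$$\rho=\Omega\big(B^{-2/(s-2)}/(T\log(T+1))\big),$$
which proves Theorem 2. ∎
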